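# Verifiable Exponential Mechanism for Concave Utilities with Nearly Linear Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential mechanism is private only if its output is sampled correctly, and an untrusted analyst may not sample it correctly. Kwon and Fan verify the mechanism for the median with a circuit that compares every record with every candidate. They ask about real-valued utilities and about smaller circuits. We show that the exponential mechanism of **any concave utility on $\mathbb R^d$** can be verified with $\tilde O(d)$ utility evaluations, and that $\Omega(d)$ are necessary. Without an analyst, drawing the same sample requires $\tilde\Omega(d^2)$ evaluations. The verifier needs no smoothness, Lipschitz constant, bounding ball or starting point. The honest analyst runs in polynomial time, and a malicious one can do essentially nothing except abort. For a sum of $m$ concave Lipschitz terms, as in geometric median estimation, $\tilde\Theta(\varepsilon m)$ single-record evaluations are necessary and sufficient. Without concavity, a cost proportional to records times candidates is essentially unavoidable.

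## 1 Introduction

Differential Privacy (DP) makes a published statistic random, so a manipulated release can pass for an unlucky one. Verifiable DP asks the analyst to prove that the release came from the promised distribution.

Kwon and Fan [1] gave such a proof for the Exponential Mechanism (EM) [2] with a rank utility. Their circuit scores $n$ candidates on $m$ records and inverts the resulting CDF. They leave two problems open: handling real-valued utilities, and reducing the $O(mn)$ cost.

Both problems are sharpest in high dimension, where candidates cannot be listed. The main case in which the EM remains efficient is that of a concave utility, which includes geometric medians and convex risk minimization [7, 8]. One could place a log-concave sampler inside the circuit. However, every general sampler needs $\Omega(d^2/\log^2d)$ evaluations [9], and each evaluation of a utility may read the whole database.

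We show that checking a sample takes quadratically fewer evaluations than drawing one.

**Our Contributions.** Here $\tilde O$ hides logarithmic factors, including those in the error parameters.

1. **Every Concave Utility:** A public-coin protocol with polylogarithmically many rounds verifies a sample from any log-concave density on $\mathbb R^d$ with $\tilde O(d)$ evaluations (Theorem 5.1). Soundness is unconditional and concerns the whole output distribution.
2. **Sums over Records:** For $m$ concave Lipschitz terms, $\tilde O(1+\varepsilon m)$ single-record evaluations suffice. The dimension enters only through logarithms (Theorem 5.2).
3. **Privacy and Utility:** The guarantees of the EM carry over to the verified output (Theorems 5.3 and 5.4).
4. **Optimality:** Both counts are tight up to logarithms. General utilities on $n$ candidates require $\Omega(\varepsilon mn/\log n)$ evaluations (Theorem 6.1).

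Our cost measure is the number of black-box utility evaluations, in the real-number model. The verifier's remaining arithmetic is polynomial, but not small. Unlike the scheme of [1], ours is interactive.

### 1.1 Related Works

**Verifiable Differential Privacy** was introduced in [3] and developed in [4, 5, 1]. The closest work in aim is that of Bell et al. [6]. They certify a purpose-built private optimizer by checking $m$ gradients, fewer than its training uses. Like us, they alternate a check with fresh noise while the regularization grows. Their certificate is a small gradient, which identifies a minimizer. We need a certificate for a distribution.

**Log-Concave Sampling** takes polynomial time [19, 20]. Vempala [9, Theorem 1.2] proved that sampling a convex body to total variation distance $1/10$ requires $\Omega(d^2/\log^2 d)$ membership queries. Rounding it to near-isotropic position takes $\tilde\Theta(d^3)$ [10]. For Lipschitz sums, the sampler of [8] for the regularized EM uses $\tilde O(\varepsilon^2m^2)$ single-record evaluations. We know of no earlier protocol that verifies a general log-concave sample with subquadratically many evaluations.

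**Spot Checking** verifies oracle computations whose output is unchanged by a few wrong answers [11]. Our task is to construct a sampler with a comparable robustness. Hash-based sampling protocols [13] do not provide an efficient honest prover. In mechanism design, Fotakis, Tzamos and Zampetakis [12] use selective verification to cancel the influence of agents who lie to the EM. Lemma A.3 is a related cancellation for a lying analyst.

**Sampling Techniques** that we borrow are stochastic localization [14], the Gaussian conditioning step of the proximal sampler [15], synchronous coupling for nonsmooth Langevin dynamics [16], finite differences at random points [18], and the gauge penalty of [7]. Certifying mixing from the run itself is in the spirit of coupling from the past [17].

### 1.2 Technique Overview of Our Approach

The analyst runs Langevin dynamics on the verifier's noise and reports every gradient. A gradient costs about $d$ evaluations to compute, but only three to test along a random direction. Convexity prevents errors from growing, so a small fraction of false reports moves the endpoint only a little. This holds even though the analyst sees the noise in advance.

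The verifier then adds fresh Gaussian noise. Moving the endpoint by $\Delta$ raises probabilities by a factor $e^{\tilde O(\Delta)}$. We test often enough that the chance of escaping detection falls by the same factor. Conditioning on the noisy point and repeating removes the added noise.

The main difficulty is to know that the dynamics has mixed, because the analyst may lie about the scale and location of the target. We use the Gaussian-smoothed target, whose curvature at a point is determined by a conditional covariance that can be spot-checked. A path along which the curvature is large attracts every other path with the same noise. A stationary path cannot approach at constant speed for long, so the two must meet. Errors made a time $t$ before the end have influence $O(1/t)$, and checking them at that rate makes the cost logarithmic in the length of the run. A theorem of Klartag and Lehec guarantees that an honest path has the required curvature.

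## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\partial$ for the subdifferential and $C$ for absolute constants. The letter $\xi$ always denotes a fresh standard Gaussian vector. For convex $\varphi$, define the densities
$$\pi_\varphi(x)\propto e^{-\varphi(x)},\qquad \pi_{y,s}(x)\propto e^{-\varphi(x)-|x-y|^2/(2s)}.$$
If $X\sim\pi_\varphi$, then $\pi_{y,s}$ is the law of $X$ given $X+\sqrt s\,\xi=y$.

Fix error parameters $\gamma,\delta\in(0,1/10]$ and a large absolute constant $C_0$. Put
$$\ell=C_0\log\frac{d}{\gamma\delta},\qquad \zeta=\frac{\gamma}{\ell^4}.$$
By $\mathsf{poly}$ we mean a quantity bounded by a fixed polynomial in $d,\ell,1/\gamma$, where the polynomial does not depend on $C_0$. Let $\mathsf{negl}=\mathsf{poly}\cdot e^{-\ell}$. An event is *typical* if it fails with probability $\mathsf{negl}$. For large $C_0$, every $\mathsf{negl}$ below is at most $\delta$.

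For sums over records there is also an inradius $r$. In that setting, $\ell=C_0\log(dm/(r\gamma\delta))$, and $\mathsf{poly}$ may also depend on $m$ and $1/r$.

### 2.2 Background on Privacy

A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on adjacent databases satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all $S$. For a utility $u$ with sensitivity $\Delta u$ on a range $\mathcal R$, the EM samples $\pi_f\propto e^{-f}$, where
$$f(x)=-\frac{\varepsilon\,u(\mathcal{DB},x)}{2\Delta u}\ \text{ on }\mathcal R,\qquad f=+\infty\ \text{ elsewhere}.$$
It is $(\varepsilon,0)$-DP [2]. We call $f:\mathbb R^d\to(-\infty,\infty]$ *admissible* if it is closed and convex and $0<\int e^{-f}<\infty$.

### 2.3 Background on Log-Concave Distributions

A distribution is *isotropic* if it has mean $0$ and covariance $I$.

**Lemma 2.1 (Classical facts).**

(a) A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$ [19]. Its third central moment is at most $2\sigma^3$ in absolute value [22].

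(b) If $f$ is admissible, then $f(x)\ge c_1|x|-c_2$ for some $c_1,c_2>0$. If $\pi_f$ is also isotropic, then $|f(x)-f(0)|\le d\log2$ for $|x|\le1/9$ [19, Theorem 5.14], and $f\ge f(0)-d$ everywhere [21].

(c) The law $\pi_{y,1}$ has covariance at most $I$, and its centered unit-direction marginals are $1$-subgaussian (Brascamp–Lieb, Bakry–Émery).

**Theorem 2.2 (Klartag [23]).** For log-concave $X$ and smooth $g$,
$$\operatorname{Var}g(X)\le C\log(d+1)\,\|\operatorname{Cov}X\|\;\mathbb E|\nabla g(X)|^2.$$

**Theorem 2.3 (Klartag–Lehec [24, Theorem 61]).** For isotropic log-concave $U$ and $t\le1/(C\log^2(d+1))$,
$$\Pr\big[\|\operatorname{Cov}(U\mid tU+\sqrt t\,\xi)\|\ge2\big]\le e^{-1/(Ct)}.$$

## 3 Security Model

**Data Providers** fix the database, and hence $f$, before the protocol starts. In [1] they do so by committing on a bulletin board.

**The Data Analyst** $\mathcal P$ knows $f$. A malicious analyst $\mathcal P^*$ has unlimited computing power and sees each coin as soon as it is drawn.

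**The Verifier** $\mathcal V$ draws coins, performs real arithmetic and evaluates $f$ at points of its choice. It outputs a point $\mathsf{out}\in\mathbb R^d$ or rejects.

**Definition 3.1.** A protocol *$(\gamma,\delta)$-verifies* $\pi_f$ if the following hold for all measurable $S\subseteq\mathbb R^d$.

- *Soundness:* For every $\mathcal P^*$, $\Pr[\mathsf{out}\in S]\le e^\gamma\pi_f(S)+\delta$.
- *Completeness:* The honest $\mathcal P$ is rejected with probability at most $\delta$, and $\pi_f(S)\le e^\gamma\Pr[\mathsf{out}\in S]+\delta$.

Soundness must be one-sided, since an analyst can always stop responding.

Our $\mathcal V$ plays the role of the main circuit in [1], and its internal values are private. In a deployment, the analyst commits to its messages, the coins are flipped jointly so that only the analyst sees them, and a zero-knowledge proof certifies the output of $\mathcal V$ [5, 6]. Our theorems concern $\mathcal V$ itself. We do not analyze this standard compilation or finite precision.

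## 4 Verifiable Exponential Mechanism

### 4.1 Pipeline

The modules work with finite convex *terms* $h_j$ that $\mathcal V$ can evaluate, and with weights $L_j$. In an honest execution, $h_j$ is $L_j/2$-Lipschitz. Put $G=\sum_jL_j$. Whenever a requirement or a test fails, $\mathcal V$ rejects.

**Protocol $\mathsf{VerConcave}$** takes any admissible $f$.

1. **Setup Phase.** $\mathcal P$ sends an invertible affine change of coordinates, which is undone at output time. In these coordinates, $\mathcal V$ requires $f(0)<\infty$, subtracts $f(0)$ from $f$, and requires $f(\pm e_i/10)\le2d$ for all $i$. There is one term, with weight $G=160d$:
$$h(x)=\inf_{\mu\ge1}\big\{\mu f(x/\mu)+6d(\mu-1)\big\}.\tag{1}$$
Put $s_0=(11\ell)^2$ and $\Gamma=G\sqrt{2s_0}$.
2. **Sampling Phase.** Run $y\leftarrow\mathsf{BurnIn}$ at scale $s_0$, then $x\leftarrow\mathsf{Localize}(y,2s_0)$.
3. **Output Phase.** $\mathcal P$ claims a subgradient of $h$ at $x$, and $\mathcal V$ runs $\mathsf{Test}$ on it $\lceil2\ell\rceil$ times. Then $\mathcal V$ outputs $x$ with probability $e^{h(x)-f(x)}$, computed to within $e^{-\ell}$. Otherwise it returns to Step 2. It rejects after $\lceil4\ell\rceil$ unsuccessful trials.

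**Protocol $\mathsf{VerSum}$** takes $\varepsilon\le1$ and $u=\sum_{i=1}^mu_i$. Each $u_i$ depends on record $i$ alone, is concave and $1$-Lipschitz on $\mathbb R^d$, and vanishes at $0$. The range is a public convex body with $B(0,r)\subseteq\mathcal R\subseteq B(0,1)$ and efficiently computable gauge $\|\cdot\|_{\mathcal R}$. We take $\Delta u=2$. The choice $u_i(x)=|x_i|-|x-x_i|$ gives geometric median estimation.

Put $\Lambda=2d+\varepsilon m/2$ and use the terms
$$h_i=-\varepsilon u_i/4,\quad L_i=\varepsilon/2,\qquad h_0=\Lambda(\|x\|_{\mathcal R}-1)_+,\quad L_0=2\Lambda/r.$$
Set $\Gamma=G$. A trial runs $x\leftarrow\mathsf{Localize}(0,1)$ and outputs $x$ with probability $\mathbf 1_{\mathcal R}(x)e^{(|x|^2-1)/2}$. Again there are at most $\lceil4\ell\rceil$ trials.

### 4.2 Implementation Details

Set
$$\rho=\zeta/(4\Gamma),\qquad \tau=e^{-2\ell},\qquad Q=\lceil10^4\,\Gamma\ell^3\rceil,\qquad T=d\ell/\zeta.$$
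Take $1/\eta$, $1/\theta$ and $N$ to be sufficiently large $\mathsf{poly}$, such that $K=\ell/\eta$ and $T/(2\theta)$ are integers.

We describe $\mathsf{Walk}$ and $\mathsf{BurnIn}$ at scale $1$. Running them *at scale $s$* means using the coordinates $x/\sqrt s$, which multiplies gradients and weights by $\sqrt s$. The rescaled total weight is always at most $\Gamma$. $\mathsf{Test}$ always uses unscaled coordinates.

**$\mathsf{Test}$ Module** receives a *claim* $(j,x,g)$, asserting that $g$ is a subgradient of $h_j$ at $x$. It draws $v\sim N(0,I)$ and requires $|x|,|v|\le e^\ell$ and $|g|\le L_j/2$. It computes
$$q^+=\frac{h_j(x+\tau v)-h_j(x)}{\tau},\qquad q^-=\frac{h_j(x)-h_j(x-\tau v)}{\tau}$$
to within $\rho L_j/8$. Both computed values must lie within $\rho L_j/4$ of $\langle g,v\rangle$.

**$\mathsf{Walk}$ Module** receives a center $y$. $\mathcal V$ draws $\xi_0,\dots,\xi_K$. Then $\mathcal P$ sends vectors $g_{k,j}$ for $0\le k<K$, each required to have norm at most $L_j/2$. $\mathcal V$ computes $x_0=y+\xi_0$ and
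$$x_{k+1}=y+e^{-\eta}(x_k-y)-(1-e^{-\eta})\sum_jg_{k,j}+\sqrt{1-e^{-2\eta}}\;\xi_{k+1}.$$
The endpoint is $x_K$. A *spot check* picks $k$ uniformly, picks $j$ with probability $L_j/G$, and tests $(j,x_k,g_{k,j})$.

**$\mathsf{Localize}$ Module** receives $(y,s)$ and repeats the following while $G\sqrt s>e^{-\ell}$.

1. Run $\mathsf{Walk}$ with center $y$ at scale $s$, and make $Q$ independent spot checks.
2. Add $\sqrt s\,\xi$ to the endpoint, obtaining $z$.
3. Replace $(y,s)$ by $((y+z)/2,\,s/2)$.

It then returns $y+\sqrt s\,\xi$.

**$\mathsf{BurnIn}$ Module** has four steps.

1. $\mathcal V$ draws the increments of a Brownian motion $B$ on the grid of mesh $\theta$ in $[0,T]$. $\mathcal P$ sends a point $y_0$ and drifts $b_k$. $\mathcal V$ computes
$$y_{k+1}=y_k-\theta b_k+\sqrt2\,(B_{(k+1)\theta}-B_{k\theta}).$$
It requires $|b_k|\le2\Gamma$ for all $k$, and $|y_{T/(2\theta)}-y_0|\le T/20$.
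2. For every $k<T/\theta$, run $N$ walks with center $y_k$. All walks run in parallel on fresh coins. Let $\bar x_k$ and $\hat A_k$ be the empirical mean and covariance of their endpoints. $\mathcal V$ requires
$$|b_k-(y_k-\bar x_k)|\le4\zeta,\qquad \|\hat A_k\|\le50^{-2}.$$
3. Repeat $Q$ times independently: draw $t\in[0,T]$ with density proportional to $1/(1+T-t)$, and spot-check a uniformly chosen walk of index $k=\lfloor t/\theta\rfloor$.
4. Return $y_{T/\theta}+\xi$.

Within the modules, only $\mathsf{Test}$ evaluates the utility.

## 5 Security and Utility Analysis

The lemmas used in this section are proved in the Appendix.

### 5.1 Security and Privacy Analysis

A malicious setup may give a term whose Lipschitz constant exceeds its weight. We therefore analyze the modules against a *reference potential* $\varphi=\sum_j\varphi_j$. This means that each $\varphi_j$ is convex and $L_j$-Lipschitz, and
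$$|x|\le e^\ell,\ \ g\in\partial h_j(x),\ \ |g|\le L_j\quad\Longrightarrow\quad\varphi_j(x)=h_j(x),\ \ g\in\partial\varphi_j(x).\tag{2}$$
In an honest execution we take $\varphi_j=h_j$. A claim $(j,x,g)$ is *valid* if $\varphi_j(x)=h_j(x)$ and $g$ is within $\rho L_j$ of $\partial\varphi_j(x)$.

We say that a step of the protocol *follows* an ideal transition law $\mathcal K$ *with loss* $\alpha$ if, for every analyst and every history,
$$\Pr[\text{no rejection, new state}\in S]\le e^\alpha\mathcal K(S)+\mathsf{negl}.$$
It does so *faithfully* if, in addition, $\mathcal K(S)\le e^\alpha\Pr[\text{new state}\in S]+\mathsf{negl}$ for the honest analyst when failed checks are ignored. Over $\mathsf{poly}$ many steps, losses add (Lemma A.3).

**Theorem 5.1.** *For every admissible $f$, $\mathsf{VerConcave}$ $(\gamma,\delta)$-verifies $\pi_f$. It has $O(\ell^2)$ rounds, and $\mathcal V$ uses $O(d\ell^7)$ evaluations of $f$ and $\mathsf{poly}$ arithmetic.*

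*Suppose the honest analyst knows a ball $B(x^\circ,r^\circ)\subseteq\{f\le\min f+d\}$ and a bound $\mathbb E_{\pi_f}|X-x^\circ|^2\le R^2$ with $R\ge r^\circ$. Then it runs in time polynomial in $d,\ell,1/\gamma$ and $\log(R/r^\circ)$, using only evaluations of $f$.*

*Proof.* **Soundness.** Condition on a setup that passes. By Lemma A.7, $h$ is finite and convex, and $h\le f$. By Lemma 2.1(b), we can choose $c_1\in(0,G]$ and $c_2$ so that $c_1|x|-c_2$ lies below $f$ everywhere and below $h$ on $B(0,e^\ell)$. Let $\varphi$ be the supremum of this function and all affine minorants of $h$ whose slopes have norm at most $G$.

Then $\varphi$ is convex and $G$-Lipschitz, $\varphi\le f$, and $e^{-\varphi}$ is integrable. It satisfies (2), because $\varphi\le h$ on the ball and the tangent plane in (2) is one of the minorants.

By Lemma A.6, $\mathsf{BurnIn}$ follows $\pi_\varphi*N(0,2s_0I)$ with loss $O(\ell^2\zeta)$. By Lemma A.4, $\mathsf{Localize}$ follows $\pi_{y,2s_0}$ with loss $O(\ell^2\zeta)$. Together they follow $\pi_\varphi$.

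In the output phase, an invalid claim survives with probability at most $2^{-2\ell}$ (Lemma A.1). A valid claim implies $h(x)=\varphi(x)$. So this phase follows, with loss $0$, the rule that accepts $x$ with probability $e^{\varphi(x)-f(x)}$.

The ideal process is thus rejection sampling of $\pi_f$ from $\pi_\varphi$ with a bounded number of trials. It outputs a point of $S$ with probability at most $\pi_f(S)$. The total loss is $O(\ell^3\zeta)\le\gamma$.

**Completeness.** The honest analyst chooses coordinates in which the mean of $\pi_f$ has norm at most $0.01$ and the covariance lies between $0.99I$ and $1.01I$. Standard sampling and rounding algorithms [19, 20] achieve this within the stated time, with failure probability $e^{-\ell}$.

In exactly isotropic coordinates, $B(0,1/10)$ lies within distance $1/9$ of the mean. Hence Lemma 2.1(b), with $f(0)=0$, gives $f\le2d$ on this ball and $f\ge-2d$ everywhere. The setup passes. By Lemma A.7, $h$ is $80d$-Lipschitz and $\int e^{-h}\le2\int e^{-f}$. Take $\varphi=h$.

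Now $\pi_h\ge\pi_f/2$. By Chebyshev's inequality, each unit-direction marginal of $\pi_h$ gives mass at least $3/8$ to an interval of length $4.02$. Lemma 2.1(a) yields $\operatorname{Cov}\pi_h\preceq121I$, and it follows that the mean of $\pi_h$ has norm $O(1)$. The same algorithms therefore let the analyst sample $\pi_h$ to within $e^{-\ell}$ in total variation. Lemma A.8, applied to $X/11$, shows that at scale $s_0$ the conditional covariance typically has norm at most $3/\ell^2\le10^{-5}$. This is the hypothesis of Lemma A.6(b).

Consequently all steps are faithful. Typically every point visited has norm $\mathsf{poly}$. Every tested point contains a fresh Gaussian summand of standard deviation at least $e^{-\ell}/\mathsf{poly}$. By Lemmas A.1(b) and A.6(b), all checks typically pass.

An ideal trial succeeds with probability at least $1/2$. So the ideal process outputs a sample of $\pi_f$ except with probability $e^{-\ell}$. Since the real process follows it, running out of trials has probability $\mathsf{negl}$. Faithfulness gives the remaining inequality of Definition 3.1.

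**Cost.** There are $O(\ell)$ trials, each with $O(\ell)$ groups of $Q=O(d\ell^4)$ tests. Each test costs $O(\ell)$ evaluations of $f$ by Lemma A.7. ∎

When $f$ is $0$ on a convex body and $+\infty$ outside, evaluations are membership queries. Theorem 5.1 and [9] therefore separate verifying from sampling by a factor $\tilde\Omega(d)$.

**Theorem 5.2.** *$\mathsf{VerSum}$ $(\gamma,\delta)$-verifies the EM on $\mathcal R$ in $O(\ell^2)$ rounds, with $O((1+\varepsilon m)\ell^5)$ evaluations of individual terms $u_i$. Both parties run in $\mathsf{poly}$ time.*

*Proof.* Take $\varphi_j=h_j$ and let $Z=\int_{\mathcal R}e^{\varepsilon u/4}$. An ideal trial draws from $\pi_{0,1}$. Its acceptance rule cancels the Gaussian factor, so an accepted point has law $\pi_f$.

Since $u$ is $m$-Lipschitz, for $\mu\ge1$ we have
$$\int_{\mu\mathcal R}e^{\varepsilon u/4}\le\mu^de^{\varepsilon m(\mu-1)/4}Z\le e^{\Lambda(\mu-1)/2}Z.$$
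Also $e^{-h_0(x)}=\int_1^\infty\Lambda e^{-\Lambda(\mu-1)}\mathbf 1[x\in\mu\mathcal R]\,d\mu$. Hence $\int e^{-\varphi}\le2Z$, and an ideal trial succeeds with probability at least $e^{-1/2}/2>0.3$. Soundness and completeness follow from Lemmas A.1, A.3 and A.4, as in Theorem 5.1.

There are $O(G\ell^5)$ spot checks. Each independently selects a record with probability $\varepsilon m/(2G)$, and then evaluates it three times. Let $\mathcal V$ reject if the stated budget would be exceeded. By a Chernoff bound, this has probability $\mathsf{negl}$. ∎

**Theorem 5.3 (Privacy).** *In either protocol, the honest output is $(\varepsilon+2\gamma,\,(e^{\varepsilon+\gamma}+2)\delta)$-DP. For an arbitrary analyst, let $P,P'$ be the output laws on adjacent databases, and let $p'$ be the rejection probability on the second. Then for $S\subseteq\mathbb R^d$,*
$$P(S)\le e^{\varepsilon+\gamma}\big(P'(S)+p'+2\gamma+\delta\big)+\delta.$$

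*Proof.* Let $\pi'$ be the EM on the second database. Soundness and the privacy of the EM give $P(S)\le e^{\varepsilon+\gamma}\pi'(S)+\delta$. For the honest analyst, $\pi'(S)\le e^\gamma P'(S)+\delta$, and rejection adds at most $\delta$. For any analyst, soundness on the complement of $S$ gives
$$P'(S)\ge1-p'-e^\gamma(1-\pi'(S))-\delta\ge\pi'(S)-p'-2\gamma-\delta.\qquad∎$$

Some dependence on $p'$ is unavoidable, because an analyst can signal by aborting.

### 5.2 Utility Analysis

**Theorem 5.4.** *Let $\mathrm{OPT}$ be the maximum utility on $\mathcal R$. For every analyst and every $t>0$, the probability that $\mathcal V$ outputs a point of utility at most $\mathrm{OPT}-4\Delta u\,(d+t)/\varepsilon$ is at most $e^{\gamma-t}+\delta$.*

*Proof.* Translate so that $f(0)=\min f=0$. Convexity gives $f(2x)/2\ge f(x)$, so $\int e^{-f/2}\le2^d\int e^{-f}$. By Markov's inequality, $\pi_f\{f\ge2(d+t)\}\le2^de^{-d-t}\le e^{-t}$. Now apply soundness. ∎

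## 6 Lower Bounds

These bounds allow private coins and unlimited computation and communication.

**Theorem 6.1.** *Let $\gamma\le0.1$, $\delta\le0.01$ and $\varepsilon\le1$. Suppose a protocol $(\gamma,\delta)$-verifies every instance in a class with at most $q$ evaluations.*

*(a) For admissible $f$ on $\mathbb R^d$, even if real-valued, $q\ge4d/5$.*

*(b) For the class of $\mathsf{VerSum}$, even with $d=1$, $q\ge\varepsilon m/50$ whenever $m\ge17/\varepsilon$.*

*(c) For sums of $m$ arbitrary $\{0,1\}$-valued terms on $n\ge2$ candidates, $q\ge0.47\,mn/k$ whenever $k=\lceil(2/\varepsilon)\log(100n)\rceil\le m$. Here an evaluation reads one term at one candidate.*

*Proof.* Let the true instance be $f'$, and let $\mathcal P^*$ act honestly for another instance $f$. The execution agrees with the honest one on $f$ until $\mathcal V$ makes a query whose answers differ. Call this a *hit*. Then
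$$\Pr_f[\text{hit}]\ge\Pr_f[\mathsf{out}\in S]-e^\gamma\pi_{f'}(S)-\delta.\tag{3}$$
Definition 3.1 also gives $\Pr_f[\mathsf{out}\in S]\ge1-2\delta-e^\gamma(1-\pi_f(S))$.

(a) Let $S=[0,1]^d$ and $f=M\max\{0,\max_i(-x_i),\max_i(x_i-1)\}$, with $M$ so large that $\pi_f(S)\ge0.99$. Obtain $f_i$ by replacing $x_i-1$ with $x_i-10$. Then $\pi_{f_i}(S)\le0.1$, and (3) gives a hit probability above $0.8$ for each $i$. The functions $f$ and $f_i$ differ only where $x_i-1$ is the unique maximum. These $d$ regions are disjoint, so $q\ge0.8d$.

(b) Let $\mathcal R=[-1,1]$ and $S=[-1,0]$, and start with all $u_i=0$. Change a uniformly random set of $k=\lceil16/\varepsilon\rceil$ terms to $u_i(x)=x$. Then $\pi_{f'}(S)\le1/(1+e^4)$. Averaging (3) gives $qk/m\ge0.39$, and $k\le17/\varepsilon$.

(c) Here $\Delta u=1$. Start with all entries zero. Pick a random candidate and set $k$ random terms to $1$ there. Let $S$ consist of the other candidates. Then $\pi_{f'}(S)\le0.01$, while the average of $\Pr_f[\mathsf{out}\in S]$ is at least $0.495$. So $qk/(mn)\ge0.47$. ∎

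## 7 Conclusion

Verifying the EM for a concave utility takes $\tilde\Theta(d)$ evaluations, and verifying it for a concave Lipschitz sum takes $\tilde\Theta(\varepsilon m)$ single-record evaluations. For general black-box utilities and constant $\varepsilon$, the $mn$ cost of the approach in [1] is optimal up to a logarithm. That lower bound does not apply to their particular rank utility, which has further structure.

We have not implemented the protocols. It remains open whether the same counts can be reached without interaction, and whether they extend to quasi-concave utilities such as Tukey depth.

## A Lemmas

Throughout, $\varphi$ is a reference potential.

**Lemma A.1 (Test).** *(a) An invalid claim is rejected with probability at least $1/2$.*

*(b) Suppose $h_j=\varphi_j$ is $L_j/2$-Lipschitz and $x=w+\sigma\xi$, where $w$ is independent of $\xi$ and $\sigma\ge e^{-\ell}/\mathsf{poly}$. From evaluations of $h_j$, the analyst can compute a claim at $x$ that typically is valid and, provided $|x|\le e^\ell$, passes.*

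*Proof.* By convexity, every $g'\in\partial h_j(x)$ satisfies $q^-\le\langle g',v\rangle\le q^+$.

(a) We may assume $|x|\le e^\ell$ and $|g|\le L_j/2$. Fix $g'\in\partial h_j(x)$. If $|g-g'|\le\rho L_j$, then $|g'|\le L_j$, and (2) makes the claim valid. So $|g-g'|>\rho L_j$. Passing forces $|\langle g-g',v\rangle|\le3\rho L_j/8$, which has probability below $1/2$.

(b) The convolution $h_j*N(0,\sigma^2I)$ has Hessian of norm at most $L_j/\sigma$. Hence, for fixed $v$,
$$\mathbb E_\xi(q^+-q^-)\le\tau|v|^2L_j/\sigma=\mathsf{negl}\cdot|v|^2L_j.$$
By Markov's inequality, this nonnegative gap is typically at most $\rho L_j/(100d\ell)$ for the test vector and for all coordinate vectors. The analyst computes the $d$ coordinate quotients to the same accuracy and projects the resulting vector onto $B(0,L_j/2)$. This gives $|g-g'|\le\rho L_j/(50\sqrt d\,\ell)$. Typically $|v|\le\sqrt d\,\ell$. The computed quotients then lie within $(1/8+1/100+1/50)\rho L_j<\rho L_j/4$ of $\langle g,v\rangle$. ∎

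**Lemma A.2 (Walk).** *Fix a center $y$, at scale $1$. The coins of $\mathsf{Walk}$, together with independent auxiliary randomness, determine a point $X\sim\pi_{y,1}$ and a typical event with the following property. On this event, for every message obeying the norm bounds,*
$$|x_K-X|\le\zeta+2\Gamma\ell\beta,$$
*where $\beta$ is the probability that a spot check selects an invalid claim.*

*Proof.* Realize $\xi_1,\dots,\xi_K$ from a Brownian motion $B$, so that $x_k=x(k\eta)$, where
$$dx=-(x-y)\,dt-\sum_jg_{k,j}\,dt+\sqrt2\,dB,\qquad k=\lfloor t/\eta\rfloor.$$
Then $x(t)-y$ is the sum of a stationary Ornstein–Uhlenbeck process, which does not depend on the message, and a $2\Gamma$-Lipschitz function of $t$. For our choice of $\eta$, it is therefore typical that $|x(t)-x_k|\le\omega:=\zeta^2/(16\Gamma)$ for all $t$ and all messages.

Draw $X_0\sim\pi_{y,1}$ independently and solve
$$dX=-(X-y)\,dt-\sum_j\nabla\varphi_j(X)\,dt+\sqrt2\,dB,$$
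using Borel selections of subgradients. Girsanov's theorem gives weak existence and monotonicity gives pathwise uniqueness, so there is a strong solution. It is stationary; see also [16]. Put $X=X_\ell$. Integration by parts shows that $|\mathbb EX_0-y|\le\Gamma$. So typically $|x_0-X_0|\le\mathsf{poly}$, by Lemma 2.1(c).

The difference $E(t)=x(t)-X_t$ is absolutely continuous. For a valid claim, choose $g'\in\partial\varphi_j(x_k)$ within $\rho L_j$ of $g_{k,j}$. Monotonicity gives $\langle g'-\nabla\varphi_j(X_t),x_k-X_t\rangle\ge0$, so
$$\langle g_{k,j}-\nabla\varphi_j(X_t),E\rangle\ge-\rho L_j|E|-2L_j\omega.$$
For an invalid claim, the left side is at least $-2L_j|E|$.

Let $\beta_k$ be the weighted fraction of invalid claims at step $k$. Whenever $|E|\ge\zeta/2$,
$$|E|'\le-|E|+\rho\Gamma+4\Gamma\omega/\zeta+2\Gamma\beta_k=-(|E|-\zeta/2)+2\Gamma\beta_k.$$
Integrating the resulting inequality for $(|E|-\zeta/2)_+$ gives
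$$|E(\ell)|\le\zeta/2+e^{-\ell}|E(0)|+2\Gamma\ell\beta\le\zeta+2\Gamma\ell\beta.$$
The argument is pathwise, so the message may depend on all the coins. ∎

**Lemma A.3 (Fresh noise and composition).** *Let $\tilde x$ and $X$ be determined before a group of checks, and let $\xi$ be drawn after them. Let $0\le\alpha\le1$.*

*(a) Suppose that, on a typical event determined before the checks, they pass with conditional probability at most $\max\{e^{-\ell},e^{\alpha-2\ell|\tilde x-X|}\}$. Then*
$$\Pr[\text{pass},\ \tilde x+\xi\in S]\le e^\alpha\Pr[X+\xi\in S]+\mathsf{negl}.$$

*(b) If typically $|\tilde x-X|\le\alpha/(2\ell)$, then $\Pr[X+\xi\in S]\le e^\alpha\Pr[\tilde x+\xi\in S]+\mathsf{negl}$.*

*(c) A sequence of $\mathsf{poly}$ steps that follow ideal transitions follows their composition, with the sum of the losses. The same holds for following faithfully.*

*Proof.* Let $\Delta=|\tilde x-X|$. Under either of $N(\tilde x,I)$ and $N(X,I)$, its log-likelihood ratio against the other has law $\Delta^2/2+\Delta N(0,1)$. For $\Delta\le1$, this exceeds $2\ell\Delta$ with probability at most $e^{-\ell}$. So either Gaussian gives $S$ at most $e^{2\ell\Delta}$ times the mass that the other does, plus $e^{-\ell}$. This proves (b).

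For (a), condition on everything before the checks. If they pass with probability at most $e^{-\ell}$, there is nothing to prove; this covers $\Delta>1$. Otherwise, multiply the Gaussian bound by $e^{\alpha-2\ell\Delta}$.

For (c), an inequality $P(S)\le e^\alpha\mathcal K(S)+\mathsf{negl}$ for all $S$ extends to $[0,1]$-valued functions by integrating over level sets. Induct backwards, applying it to $\min\{1,e^{\alpha'}p\}$. Here $p$ is the ideal probability of ending in $S$ from the next state, and $\alpha'$ is the sum of the later losses. The honest process is Markov, so the same induction works with the two processes exchanged. ∎

**Lemma A.4 (Localize).** *$\mathsf{Localize}(y,s)$ follows $\pi_{y,s}$ with loss $O(\ell^2\zeta)$. It does so faithfully if every $h_j=\varphi_j$ is $L_j/2$-Lipschitz.*

*Proof.* An ideal round uses $X\sim\pi_{y,s}$ in place of the endpoint. Given $z=X+\sqrt s\,\xi$, the law of $X$ is $\pi_{(y+z)/2,s/2}$. Hence the average of the new target is the old target.

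Rescale the round to $s=1$. By Lemmas A.1(a) and A.2, on a typical event its checks pass with probability at most
$$e^{-Q\beta/2}\le e^{-4\Gamma\ell^2\beta}\le e^{2\ell\zeta-2\ell|x_K-X|}.$$
Lemma A.3(a) gives loss $2\ell\zeta$. An honest walk typically has $\beta=0$, so Lemma A.3(b) gives faithfulness.

There are $O(\ell)$ rounds. At the end, the Gaussian log-Sobolev inequality gives $\mathrm{KL}(\pi_{y,s}\,\|\,N(y,sI))\le sG^2/2$. By Pinsker's inequality, the final draw is within $e^{-\ell}$ of the final target in total variation. ∎

**Lemma A.5 (Old errors are forgotten).** *Let $T\ge1$ and $c\ge0$. Let $D\ge0$ be absolutely continuous on $[0,T]$, with*
$$D'\le c-\tfrac12\min(D,1),\qquad D(T/2)>D(0)-T/8.$$
*If $W:=\int_0^T\frac{c(t)}{1+T-t}\,dt\le\frac1{16}$, then $D(T)\le17W+34/T$.*

*Proof.* Note that $\int_t^Tc\le(1+T-t)W$. If $D>1$ throughout $[0,T/2]$, then $D(T/2)-D(0)\le(1+T)/16-T/4\le-T/8$, a contradiction. So $D(t_0)\le1$ for some $t_0\le T/2$.

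Put $p(t)=17+T-t$. Suppose $t\ge t_0$ and $D(t)>1$, and let $t_1$ be the last earlier time with $D\le1$. Then
$$D(t)\le1+\frac{1+T-t_1}{16}-\frac{t-t_1}2\le\frac{p(t)}{16}.$$
Hence $\min(D,1)\ge16D/p$ on all of $[t_0,T]$. On this interval,
$$(D/p)'\le c/p-8D/p^2+D/p^2\le c/(1+T-t).$$
Integrating gives $D(T)/17\le2/T+W$. ∎

For the next lemma, work at scale $1$ and assume $e^{-\varphi}$ is integrable. Let $e^{-F}$ be the density of $\nu=\pi_\varphi*N(0,I)$. Let $a(y)$ and $A(y)$ be the mean and covariance of $\pi_{y,1}$. Differentiation gives
$$\nabla F(y)=y-a(y)=\mathbb E_{\pi_{y,1}}\nabla\varphi,\qquad\nabla^2F(y)=I-A(y).$$
Thus $F$ is convex, and $\nabla F$ is $1$-Lipschitz and bounded by $\Gamma$. The derivatives of $A$ are third central moments, so $A$ is $C$-Lipschitz in operator norm by Lemma 2.1(c).

**Lemma A.6 (BurnIn).** *(a) $\mathsf{BurnIn}$ follows $\pi_\varphi*N(0,2I)$ with loss $1200\ell^2\zeta$.*

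*(b) Suppose every $h_j=\varphi_j$ is $L_j/2$-Lipschitz, the analyst can sample $\pi_\varphi$ to within $\mathsf{negl}$, and typically $\|A(Y)\|\le10^{-5}$ for $Y\sim\nu$. Then there is an efficient honest strategy for which $\mathsf{BurnIn}$ is faithful and the requirements of Steps 1 and 2 typically hold.*

*Proof.* **Small covariance gives attraction.** Call $y$ *good* if $\|A(y)\|\le1/9$. For a unit vector $v$, let $V(t)=v^\top A(y+tv)v$. This is the variance of an exponentially tilted log-concave variable, and $V'$ is its third central moment. By Lemma 2.1(a), $V^{-1/2}$ is $1$-Lipschitz. If $y$ is good, then $V\le1/4$ on $[0,1]$. Since $V\le1$ everywhere, for all $D\ge0$,
$$\langle\nabla F(y+Dv)-\nabla F(y),v\rangle=\int_0^D(1-V)\ge\tfrac12\min(D,1).\tag{4}$$
For arbitrary $y$, the left side is nonnegative.

**A stationary path moves slowly.** Extend the drawn increments to a Brownian motion $B$. Let $dY=-\nabla F(Y)\,dt+\sqrt2\,dB$, with $Y_0\sim\nu$ independent of $B$. We use the forward–backward decomposition of [25]. The time reversal of $Y$ on $[0,T/2]$ solves the same equation with some Brownian motion $B'$. Subtracting the two integrated equations cancels the drift:
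$$Y_{T/2}-Y_0=(B_{T/2}-B'_{T/2})/\sqrt2.$$
So typically $|Y_{T/2}-Y_0|\le C\sqrt{Td\ell}\le T/40$, whatever $F$ is.

**Comparing the two paths.** For $k=\lfloor t/\theta\rfloor$, interpolate the analyst's path by
$$y(t)=y_k-(t-k\theta)b_k+\sqrt2\,(B_t-B_{k\theta}).$$
For our choice of $\theta$, it is typical that $|y(t)-y_k|\le\zeta$ whenever $|b_k|\le2\Gamma$. Put $E=y(t)-Y_t$ and $D=|E|$. Then $E'=\nabla F(Y_t)-b_k$, and $\nabla F(Y_t)$ is within $\zeta$ of $\nabla F(y_k-E)$. By (4), almost everywhere,
$$D'\le|b_k-\nabla F(y_k)|+\zeta+\tfrac12\mathbf 1[y_k\text{ not good}]-\tfrac12\min(D,1).\tag{5}$$

**Proof of (a).** Condition on Step 1, which fixes every $y_k$ before the coins of the walks are drawn. For each $k$, Lemma A.2 couples the endpoints $\tilde x^1,\dots,\tilde x^N$ to independent samples $X^i\sim\pi_{y_k,1}$. Typically,
$$\frac1N\sum_i|\tilde x^i-X^i|\le\Delta_k:=\zeta+2\Gamma\ell\bar\beta_k,$$
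where $\bar\beta_k$ is the average of $\beta$ over these walks. Two further events are typical.

- The average of the $X^i$ is within $\zeta$ of $a(y_k)$, by Lemma 2.1(c).
- If $y_k$ is not good and $v$ is a top unit eigenvector of $A(y_k)$, then $\frac1N\sum_i|\langle X^i-a(y_k),v\rangle|\ge1/13$. Indeed, this marginal has density at most $3$ by Lemma 2.1(a). Each summand, truncated at $1$, therefore has mean at least $1/12$, and Hoeffding's inequality applies.

Work on these events. We may assume the requirements of Steps 1 and 2 hold, since otherwise $\mathcal V$ rejects. Then $|\bar x_k-a(y_k)|\le2\Delta_k$, and so $|b_k-\nabla F(y_k)|\le6\Delta_k$. If $y_k$ is not good, the bound on $\hat A_k$ gives
$$\tfrac1{13}\le\Delta_k+\tfrac1{50}+2\Delta_k,$$
so $\Delta_k\ge1/54$. Hence (5) implies $D'\le c-\frac12\min(D,1)$, with $c(t)=34\Delta_{\lfloor t/\theta\rfloor}$. Also
$$D(T/2)\ge D(0)-T/20-T/40>D(0)-T/8.$$

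Let $\bar\beta$ be the probability that one check in Step 3 selects an invalid claim. The density used there matches the weight in Lemma A.5, so
$$W=34\log(1+T)\,(\zeta+2\Gamma\ell\bar\beta)\le34\ell\zeta+68\Gamma\ell^2\bar\beta.$$
The checks pass with probability at most $e^{-Q\bar\beta/2}\le e^{-5000\Gamma\ell^3\bar\beta}$. There are two cases.

- If $W>1/16$, then $\bar\beta\ge1/(2200\Gamma\ell^2)$. The checks pass with probability at most $e^{-\ell}$.
- Otherwise, Lemma A.5 gives $D(T)\le600\ell\zeta+1200\Gamma\ell^2\bar\beta$. The checks pass with probability at most $\exp(1200\ell^2\zeta-2\ell D(T))$.

Apply Lemma A.3(a) with $\tilde x=y(T)$ and $X=Y_T\sim\nu$.

**Proof of (b).** The analyst draws $y_0$ from $\nu$, up to error $\mathsf{negl}$ and independently of $B$. We may thus couple so that typically $Y_0=y_0$. It sets $b_k$ to $y_k$ minus the mean endpoint of $N$ private honest walks with center $y_k$. By Lemmas A.1(b) and A.2, typically $|b_k-\nabla F(y_k)|\le2\zeta$ for all $k$. In particular $|b_k|\le2\Gamma$. By stationarity and a union bound, typically $\|A(Y_{k\theta})\|\le10^{-5}$ for all $k$.

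We claim that $D\le6\zeta$ throughout. If this holds at time $k\theta$, then $\|A(y_k)\|\le10^{-5}+6C\zeta\le10^{-4}$, so $y_k$ is good. During the next step, (5) reads $D'\le3\zeta-\frac12\min(D,1)$, which preserves the bound.

Therefore $|y(T/2)-y_0|\le T/40+6\zeta\le T/20$. In Step 2, each endpoint is typically within $\zeta$ of its $X^i$, and $|\bar x_k-a(y_k)|\le2\zeta$. So the drift requirement holds. Subgaussian concentration typically bounds the empirical second-moment matrix of $X^i-a(y_k)$ by $2\cdot10^{-4}I$. Hence $\|\hat A_k\|^{1/2}\le\sqrt{2\cdot10^{-4}}+\zeta\le1/50$. Finally, $D(T)\le6\zeta$ and Lemma A.3(b) give faithfulness. ∎

**Lemma A.7 (Radial extension).** *Let $f$ be admissible, with $f(0)=0$ and $f(\pm e_i/10)\le2d$. The function $h$ in (1) is finite and convex, and $h\le f$. For $|x|\le2e^\ell$, it can be evaluated to within $e^{-O(\ell)}$ using $O(\ell)$ evaluations of $f$.*

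*If also $f\le2d$ on $B(0,1/10)$ and $f\ge-2d$ everywhere, then $h$ is $80d$-Lipschitz and $\int e^{-h}\le2\int e^{-f}$.*

*Proof.* Let $\psi_x(\mu)$ be the expression minimized in (1). It is jointly convex in $(x,\mu)$, so $h$ is convex. Taking $\mu=1$ gives $h\le f$.

By convexity, $f\le2d$ on $B(0,1/(10\sqrt d))$. So $f$ has a subgradient at $0$ of norm at most $20d^{3/2}$. With $\mu_1=\max(1,10\sqrt d\,|x|)$, this gives
$$\psi_x(\mu_1)\le8d\mu_1,\qquad\psi_x(\mu)\ge-2d\mu_1+6d(\mu-1).$$
Thus $h$ is finite, and the infimum may be restricted to $[1,3\mu_1]$.

Since $f(0)=0$, the function $\mu f(x/\mu)$ is nonincreasing in $\mu$. Hence $\psi_x(\mu')\le\psi_x(\mu)+6d(\mu'-\mu)$ for $\mu'\ge\mu$. Run ternary search, discarding the left third in case of a tie, including a tie at $+\infty$. This preserves the infimum. The value at the final right endpoint exceeds $h(x)$ by at most $6d$ times the final length, so $O(\ell)$ steps suffice.

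Under the further assumptions, taking $\mu=\max(1,10|x|)$ gives $h(x)\le2d+80d|x|$. A finite convex function with this growth is $80d$-Lipschitz.

Monotonicity of $\mu f(x/\mu)$ also gives $e^{-\psi_x(\mu_0)}\le6d\int_{\mu_0}^\infty e^{-\psi_x(\mu)}d\mu$ for every $\mu_0\ge1$. Therefore $e^{-h(x)}\le6d\int_1^\infty e^{-\psi_x(\mu)}d\mu$. Moreover,
$$\int e^{-\mu f(x/\mu)}dx=\mu^d\int e^{-\mu f}\le e^{3d(\mu-1)}\int e^{-f}.$$
Consequently $\int e^{-h}\le6d\int_1^\infty e^{-3d(\mu-1)}d\mu\cdot\int e^{-f}=2\int e^{-f}$. ∎

**Lemma A.8 (Conditional covariance without isotropy).** *If $X$ has a log-concave density and covariance $\Sigma\preceq I$, then $\|\operatorname{Cov}(X\mid X+\ell\xi)\|\le3$, except with probability $e^{-\ell}$.*

*Proof.* Put $t=\ell^{-2}$ and $U=\Sigma^{-1/2}(X-\mathbb EX)$. Observing $X+\ell\xi$ is equivalent to observing
$$z_1=t\Sigma U+(t\Sigma)^{1/2}\xi.$$
Introduce a second observation $z_2=t(I-\Sigma)U+(t(I-\Sigma))^{1/2}\xi'$, with independent noise. Then $z=z_1+z_2$ is $tU$ plus independent $N(0,tI)$ noise.

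Given $(z_1,z_2)$, the density of $U$ is its prior density times $e^{\langle z,u\rangle-t|u|^2/2}$, normalized. It depends only on $z$. Call its mean $b(z)$ and its covariance $M(z)$. Then $\nabla b=M\preceq I/t$.

By Theorem 2.3,
$$\mathbb E\big[\|M\|^2\,\mathbf 1[\|M\|\ge2]\big]\le t^{-2}e^{-1/(Ct)}\le e^{-\ell}.$$
So $\mathbb E[\|M\|^2\mid z_1]\le5$, except with probability $e^{-\ell}$. Fix such a $z_1$, and put $\sigma^2=\|\operatorname{Cov}(U\mid z_1)\|<\infty$.

Given $z_1$, the vector $z$ is log-concave with covariance at most $(t^2\sigma^2+t)I$. Apply the law of total variance to $\langle U,v\rangle$, and Theorem 2.2 to $\langle b(z),v\rangle$, for a top unit eigenvector $v$ of $\operatorname{Cov}(U\mid z_1)$. This yields
$$\sigma^2\le\sqrt5+5C\log(d+1)\,(t^2\sigma^2+t)\le\sqrt5+0.1\sigma^2+0.1.$$
Hence $\sigma^2\le3$. Finally, $\operatorname{Cov}(X\mid z_1)=\Sigma^{1/2}\operatorname{Cov}(U\mid z_1)\Sigma^{1/2}\preceq3I$. ∎
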